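\documentclass{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage{geometry}
\newcommand{\diag}{\ensuremath{\mathrm{diag}}}
\newcommand{\wt}{\ensuremath{\mathrm{wt}}\,}
\newcommand{\tr}{\ensuremath{\mathrm{tr}}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\Large{\textbf{Squeezing Versus Sparsity in Realizations of Linear Quantum Stochastic Systems with Static Input/Output Processing}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grivopoulos and Petersen realize the transfer function of a Linear Quantum Stochastic System (LQSS) by a sparsely coupled bank of cavities between two static networks, obtained from an SVD-like decomposition of the coupling matrix. The squeezing in these networks can be arbitrarily large. In this work, we ask how much of it can be saved by allowing a larger number $q$ of quadrature couplings in the bank. We consider systems with $m$ fields and $n\geq m$ modes, and constants depend on these dimensions. When the coupling matrix has a decomposition of full rank with real eigenvalues, the answer is a staircase. For every positive integer $j$, the largest squeezing parameter of the output network can be divided by $j$, up to an additive constant, using at most $(1-\frac1j)m^2+2m$ couplings. In the worst case, it cannot be reduced further with fewer than $(1-\frac1{j+1})m^2-2m$. For arbitrary coupling matrices of norm at most one, realized to accuracy $\varepsilon$, the optimal worst-case gain of that network has order $\varepsilon^{-1/2}$ for $4m\leq q<\frac12m^2-2m$, and order $\varepsilon^{-1/4}$ for $\frac12m^2+4m\leq q<\frac23m^2-2m$. It is unbounded for $q<m^2-2m$, and equal to one for $q\geq m^2+2m$. The original decomposition, with at most $4m$ couplings, attains the optimal order throughout the first of these ranges.
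\end{abstract}

\section{Introduction}
\label{Introduction}

Linear Quantum Stochastic Systems (LQSSs) model networks of optical cavities and parametric amplifiers driven by travelling fields. One of their uses is as coherent feedback controllers \cite{jamnurpet08}. A controller design delivers a transfer function, which must then be built from optical components. Among these components, strong squeezers are particularly hard to make, so it matters how much squeezing a construction asks for.

Several constructions are available. Cascades of one-mode systems are used in \cite{nurjamdoh09,nurgripet16}. Grivopoulos and Petersen \cite{gripet15}, see also \cite{grinurpet16}, factor the real $2m\times 2n$ coupling matrix of a system with $m$ fields and $n$ modes as
\begin{equation}\label{decomposition}
X=V\hat{X}W^{-1},
\end{equation}
where $V$ and $W$ are symplectic and $\hat{X}$ has at most $4m$ nonzero entries. The matrix $\hat{X}$ becomes the coupling of a bank of cavities, and $V$ is implemented by static networks at the input and the output. Their decomposition requires a semisimplicity and a nondegeneracy assumption. An earlier normal form of Wolf \cite{wol08}, also with $O(m)$ nonzero entries, covers all nonsingular square matrices. Since the symplectic group is not compact, the gain $\|V\|$ can be arbitrarily large even when $\|X\|\leq 1$, and its logarithm is the largest squeezing parameter in the network $V$. These works give no bound on it.

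In this work, we study how far the method of \cite{gripet15} can be improved by letting $\hat{X}$ have more nonzero entries, say $q$. We assume $n\geq m$ throughout. Suppose first that the original decomposition has full rank, real eigenvalues, and gain at most $T$. We show that the best gain that can be guaranteed has order
\begin{equation}\label{staircase}
T^{1/j}\qquad\mbox{for}\qquad \Big(1-\frac1j\Big)m^2+2m\;\leq\; q\;<\;\Big(1-\frac1{j+1}\Big)m^2-2m,
\end{equation}
for $j=1,2,\ldots$, with constants that depend on the dimensions and on $j$ (Corollary \ref{staircase law}). So nothing is gained until $q$ is close to $m^2/2$, where the squeezing in decibels is halved. It falls to a third near $2m^2/3$, to a quarter near $3m^2/4$, and so on. The lower bound allows any number of cavities and any Hamiltonian for the bank.

We then drop all spectral assumptions. Every $X$ with $\|X\|\leq1$ is within $\varepsilon$ of a matrix for which the decomposition of \cite{gripet15} exists and has gain $O(\varepsilon^{-1/2})$. No decomposition with fewer than $m^2/2-2m$ nonzero entries has a better worst-case order, and this threshold is sharp up to $O(m)$ (Theorem \ref{general case}). With non-real eigenvalues, we match the lower bounds for $j=1,2$. For $j\geq3$, we match them only if the number of nonzero entries is replaced by the number of real parameters of the canonical form.

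The closest quantitative results that we know concern Davies' problem of approximate diagonalization \cite{dav07}. Banks, Kulkarni, Mukherjee and Srivastava \cite{bkms19} proved that a $k\times k$ matrix of norm one is within $\varepsilon$ of a matrix with eigenvector condition number $O(k^{3/2}/\varepsilon)$, and that a Jordan block requires order $\varepsilon^{-(1-1/k)}$. Real perturbations are treated in \cite{bgks20,jaisahsaw21}. Our $O(\varepsilon^{-1/2})$ bound is an analog of these results for symplectic equivalence, with a different proof and no control of the dimensional constant. They concern a diagonal target, whereas (\ref{staircase}) compares all sparsity patterns. At the dense end, we use the orthogonal symplectic reduction of Van Loan \cite{van84}. Counting dimensions is a familiar obstruction to sparse forms under compact groups, as in the problem of unitary tridiagonalization \cite{lon88}. Here the sparse forms do exist, and we count instead the directions in which $V$ can become large.

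Section \ref{Background Material} fixes the notation and the class of realizations. Section \ref{Upper} constructs realizations with reduced squeezing. Section \ref{Lower} contains the lower bounds, the results for general LQSSs, and remarks on counting ports and on $H^\infty$ approximation. The longer proofs are collected in the Appendix.

\section{Background Material}
\label{Background Material}

\subsection{Notation and terminology}
\label{Notation}

\begin{enumerate}
\item Matrices are real unless stated otherwise. $\|A\|$ is the operator norm of $A$, and its \emph{weight} $\wt A$ is the number of its nonzero entries. We put $\theta_j=1-1/j$. The letters $c$ and $C$ denote positive constants, which may change from line to line. They may depend on $m,n,j$, and on a semialgebraic set fixed in the statement, but never on $X,t,T$ or $\varepsilon$. We write $f\asymp g$ for $cg\leq f\leq Cg$.

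\item Let $\mathbb{J}_{2k}=\bigl(\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\bigr)$. For a $2r\times2k$ matrix $A$, real or complex, let $A^\sharp=-\mathbb{J}_{2k}A^\top\mathbb{J}_{2r}$. This operation is an involution, reverses products, and preserves norms and traces. A square matrix $Y$ is \emph{$\sharp$-symmetric} if $Y^\sharp=Y$. Equivalently, $Y\mathbb{J}$ is skew-symmetric, or $Y=\bigl(\begin{smallmatrix}A&B\\D&A^\top\end{smallmatrix}\bigr)$ with $B$ and $D$ skew-symmetric. The characteristic polynomial of such a $Y$ is the square of the monic polynomial
\[ \pi_Y(\lambda)=\mathrm{Pf}\big((\lambda I-Y)\mathbb{J}\big)/\mathrm{Pf}\,\mathbb{J}. \]

\item $V$ is \emph{symplectic} if $V^\sharp=V^{-1}$, in which case $\|V^{-1}\|=\|V\|\geq1$. It is \emph{passive} if it is also orthogonal. A subspace is \emph{isotropic} if $x^\top\mathbb{J}y$ vanishes on it. Coordinates $i$ and $k+i$ of $\mathbb{R}^{2k}$ form the $i$-th \emph{mode}. $P$ is the $2m\times2n$ matrix that selects the first $m$ modes, so that $PP^\sharp=I$.

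\item An \emph{exponent vector} is an $a\in\mathbb{R}^{2m}$ with $a_{m+i}=-a_i$. For $t\geq1$, the matrix $\Delta_t(a)=\diag(t^{a_1},\ldots,t^{a_{2m}})$ is symplectic, and conjugation by it multiplies entry $(i,l)$ by $t^{a_i-a_l}$. We call the position $(i,l)$ \emph{expanding} if $a_i>a_l$. Let $\mathcal{P}_a$ be the group of symplectic matrices that vanish at all expanding positions. Let $\mathfrak{u}_a$ be the space of matrices $\xi=-\xi^\sharp$ that vanish at all other positions. Then $\mathcal{U}_a=\exp\mathfrak{u}_a$ is the group of symplectic $u$ with $u-I$ supported on the expanding positions. The dimension of $\mathfrak{u}_a$ is the number of nonzero terms in the following list of length $m^2$:
\begin{equation}\label{roots}
a_i-a_l,\quad a_i+a_l\quad(1\leq i<l\leq m),\qquad a_i\quad(1\leq i\leq m).
\end{equation}

\item $\mathcal{P}_a$ is a parabolic subgroup, and $\mathcal{U}_a$ is the unipotent radical of the opposite one. We use two standard facts \cite[Sections 14, 21]{bor91}. Multiplication maps $\mathcal{P}_a\times\mathcal{U}_a$ homeomorphically onto an open subset of the symplectic group. Also, by the Bruhat decomposition, the sets $\mathcal{P}_a\,\mathcal{U}_a\,w$ cover the group, as $w$ runs over the symplectic signed permutation matrices. This is Gaussian elimination with pivoting.

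\item A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We use the following facts \cite{dri98}. The image of a semialgebraic set under a semialgebraic map is semialgebraic, and has no larger dimension. If the fibres have dimension at most $k$, the dimension drops by at most $k$. From a semialgebraic family of nonempty sets, one can choose a point of each set by a semialgebraic function.
\end{enumerate}

\subsection{Linear Quantum Stochastic Systems}

We work with position and momentum quadratures. The passage from the doubled-up matrices of \cite{gripet15} is a unitary change of coordinates, which turns Bogoliubov matrices into symplectic ones and preserves norms. A LQSS $(S,X,H)$ with $m$ fields and $n$ modes is described by
\begin{eqnarray*}
dx &=& [H-\tfrac12X^\sharp X]\,x\,dt-X^\sharp S\,du,\\
dy &=& Xx\,dt+S\,du,
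\end{eqnarray*}
where the scattering matrix $S$ is symplectic, $X$ is the $2m\times2n$ coupling matrix, and $H=-H^\sharp$ generates the Hamiltonian dynamics. Its transfer function is
\[ G(s)=\big[I-X(sI-H+\tfrac12X^\sharp X)^{-1}X^\sharp\big]S, \]
and satisfies $G(-s)^\sharp G(s)=I$. We call $G$ \emph{stable} if its poles lie in $\Re s<0$. The $\sharp$-symmetric matrix
\begin{equation}\label{Markov}
Y\doteq XX^\sharp=\lim_{s\to\infty}s\,\big[I-G(s)G(\infty)^{-1}\big]
\end{equation}
is determined by $G$.

A nonzero entry of $X$ is a coupling of one cavity quadrature to one field quadrature. Cavity $l$ has a \emph{port} on field $i$ if the $2\times2$ submatrix of $X$ in rows $i,m+i$ and columns $l,n+l$ is nonzero.

\subsection{Realizations with static input/output processing}

By a \emph{realization} of $G$, we mean a factorization
\begin{equation}\label{realization}
G(s)=V\,\hat{G}(s)\,(V^\sharp S),
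\end{equation}
where $V$ is symplectic and $\hat{G}$ is the transfer function of a LQSS $(I,\hat{X},\hat{H})$ with $m$ fields and any number of modes. Its \emph{weight} is $\wt\hat{X}$, and its \emph{gain} is $\|V\|$. By the Bloch--Messiah reduction \cite{bra05}, $V$ consists of $m$ squeezers between two passive networks, and $\log\|V\|$ is the largest squeezing parameter. When $S$ is passive, the input network has the same gain.

Every decomposition (\ref{decomposition}) gives a realization with $n$ modes and $\hat{H}=W^\sharp HW$. Conversely, by (\ref{Markov}), every realization satisfies
\begin{equation}\label{necessary}
V^{-1}YV=\hat{X}\hat{X}^\sharp.
\end{equation}
The change of state coordinates $W$ is not a device. The Hamiltonian $\hat{H}$ is produced by the feedback network of \cite[Theorem 4]{gripet15}. The matrix of that network tends to $-I$ as the interconnection couplings grow, so its squeezing can be made as small as desired. For this reason, we charge only for $V$.

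Let $\Gamma=\bigl(\begin{smallmatrix}0&\mathbb{J}_2\\ \mathbb{J}_2&0\end{smallmatrix}\bigr)$, which satisfies $\Gamma^\sharp=\Gamma$ and $\Gamma^2=-I_4$. We call a $2m\times2m$ matrix $Z$ \emph{standard} if it is a direct sum, over groups of one or two modes, of blocks
\[ \sqrt{|\lambda|}\,\diag(1,\mathrm{sgn}\,\lambda)\quad(\lambda\in\mathbb{R}\setminus\{0\}),\qquad \alpha I_4+\beta\Gamma\quad(\alpha+\imath\beta=\sqrt{\lambda},\ \Im\lambda>0). \]
The corresponding blocks of $ZZ^\sharp$ are $\lambda I_2$ and $\Re\lambda\,I_4+\Im\lambda\,\Gamma$. Standard matrices have weight at most $4m$, and form a semialgebraic set of dimension $m$. When $Y$ is nonsingular and semisimple, the decomposition of \cite[Theorems 3 and 6]{gripet15} reads
\begin{equation}\label{GP}
X=V_0\,ZP\,W_0^\sharp,\qquad Z\ \mbox{standard},\quad V_0,W_0\ \mbox{symplectic}.
\end{equation}

\begin{example}
Let $m=n=2$, $0<\delta<1$, and
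\[ X=\left(\begin{array}{cccc}1&0&0&1\\0&1&0&0\\0&0&1&0\\0&0&0&1+\delta\end{array}\right),\qquad
Y=\left(\begin{array}{cccc}1&0&0&1\\0&1+\delta&-1&0\\0&0&1&0\\0&0&0&1+\delta\end{array}\right). \]
The spectral projector $((1+\delta)I-Y)/\delta$ has norm at least $1/\delta$, and $V_0$ conjugates it to a coordinate projector. So the decomposition (\ref{GP}), of weight $4$, has gain at least $\delta^{-1/2}$. With weight $5$, we may take $V=I$. We shall see that for large $m$, savings of this kind require on the order of $m^2$ additional couplings in the worst case.
\end{example}

\section{Realizations with Reduced Squeezing}
\label{Upper}

The construction moves part of the squeezing from $V_0$ into the reduced coupling matrix. If the part that is moved has only $j$ distinct singular values, the reduced matrix can be kept partly sparse. We need two preliminary results. The first one lets us work with $Y$ in place of $X$.

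\begin{lemma}\label{factor}
Let $Y=XX^\sharp$ be nonsingular, $V$ symplectic, and $\hat{Y}=V^{-1}YV$.
\begin{enumerate}
\item[(i)] If $\hat{Y}=RR^\sharp$ with $R$ square, then $X=V\,RP\,W^\sharp$ for some symplectic $W$.
\item[(ii)] If $\hat{Y}=\bigl(\begin{smallmatrix}A&B\\0&A^\top\end{smallmatrix}\bigr)$, there is such an $R$ with $\wt R=m+\frac12\wt\hat{Y}$.
\end{enumerate}
\end{lemma}
\textbf{Proof:} The matrix $F=R^{-1}V^{-1}X$ satisfies $FF^\sharp=I$. Hence the columns of $F^\sharp$ extend to a symplectic basis of $\mathbb{R}^{2n}$, that is, $F^\sharp=WP^\sharp$ with $W$ symplectic. This proves (i). For (ii), let $B_+$ be the strictly upper triangular part of the skew-symmetric matrix $B$, and take $R=\bigl(\begin{smallmatrix}I&B_+\\0&A^\top\end{smallmatrix}\bigr)$. Then
\[ RR^\sharp\mathbb{J}=R\mathbb{J}R^\top=\left(\begin{array}{cc}B_+^\top-B_+&A\\-A^\top&0\end{array}\right)=\hat{Y}\mathbb{J}.\ \blacksquare \]

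The second result says that the pivots of an elimination can be chosen with a uniform bound.

\begin{lemma}\label{pivoting}
Fix an exponent vector $a$. There is a constant $C$ such that the following hold for every passive $U$.
\begin{enumerate}
\item[(i)] $U=p\,u\,w$, where $p\in\mathcal{P}_a$, $\|p\|\leq C$, $u\in\mathcal{U}_a$, and $w$ is a symplectic signed permutation matrix.
\item[(ii)] Suppose that $a_1=\cdots=a_m>0$, and let $Z$ be standard. Then $U=p\,u\,w$, where $p\in\mathcal{P}_a$, $\|p\|\leq C$, $u\in\mathcal{U}_a$, and $w$ is a symplectic matrix with $wZZ^\sharp w^{-1}=\bigl(\begin{smallmatrix}A_0&B_0\\0&A_0^\top\end{smallmatrix}\bigr)$ and $\wt A_0\leq2m$.
\end{enumerate}
\end{lemma}
\textbf{Proof:} It is enough to find, for each $U$, a matrix $w$ of the required kind with $Uw^{-1}\in\mathcal{P}_a\,\mathcal{U}_a$. The same $w$ then serves in a neighbourhood of $U$, where $p$ varies continuously, and the bound follows from the compactness of the passive group. In case (i), $w$ is given by item 5 of Subsection \ref{Notation}. In case (ii), our $w$ will depend on $Z$ only through its grouping of the modes, for which there are finitely many possibilities.

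Let $\mathbb{R}^{2m}=E_1\oplus\cdots\oplus E_r$ be this grouping. Call $\ell\subset E_k$ \emph{admissible} if $\dim E_k=2$ and $\ell$ is a line, or if $\dim E_k=4$ and $\ell=\mathrm{span}\{x,\Gamma x\}$ with $x\neq0$. An admissible subspace is invariant under $ZZ^\sharp$. It is also isotropic, because $\mathbb{J}_4\Gamma$ is skew-symmetric. We claim that for every isotropic $L$, there are admissible $\ell_k$ with
\[ (\ell_1\oplus\cdots\oplus\ell_r)\cap L=0. \]
First choose $\ell_1$ with $\ell_1\cap L=0$. If $\dim E_1=2$, at most one line is excluded. If $\dim E_1=4$, the admissible subspaces are the complex lines for the complex structure $\Gamma$, and form a $2$-sphere. Since $\dim(L\cap E_1)\leq2$, those that meet $L$ nontrivially form a set of dimension at most one. Next, let $E'=E_2\oplus\cdots\oplus E_r$, and let $L'$ be the projection of $L\cap(\ell_1\oplus E')$ onto $E'$. It is isotropic, because $L$ and $\ell_1$ are. By induction, choose $\ell'=\ell_2\oplus\cdots\oplus\ell_r$ with $\ell'\cap L'=0$. If $x\in\ell_1$, $y\in\ell'$ and $x+y\in L$, then $y\in L'$, so $y=0$, and then $x=0$. This proves the claim.

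Let $Q_+$ and $Q_-$ be the spans of the first and the last $m$ coordinate vectors. Apply the claim to $L=U^{-1}Q_-$, and let $w^{-1}$ be a symplectic matrix that preserves each $E_k$ and maps $Q_+\cap E_k$ onto $\ell_k$. Then $wZZ^\sharp w^{-1}$ preserves each $Q_+\cap E_k$, so it has the stated form. Finally, $Uw^{-1}Q_+\cap Q_-=0$ means that the upper-left block of $Uw^{-1}$ is invertible, and block elimination gives $Uw^{-1}\in\mathcal{P}_a\,\mathcal{U}_a$.$\blacksquare$

We can now state the realization result.

\begin{theorem}\label{upper bound}
Let $n\geq m$ and $j\geq1$, and let $X$ have a decomposition (\ref{GP}). Then $X=V\hat{X}W^\sharp$ with $V,W$ symplectic and
\[ \|V\|\leq C\,\|V_0\|^{1/j}, \]
where any one of the following can be arranged.
\begin{enumerate}
\item[(a)] $\wt\hat{X}\leq\theta_jm^2+2m$, provided that the eigenvalues of $XX^\sharp$ are real.
\item[(b)] $\wt\hat{X}\leq\theta_jm^2+4m$, provided that $j\leq2$.
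\item[(c)] $\hat{X}\in\mathcal{N}_j$, where $\mathcal{N}_j$ is a semialgebraic set of dimension at most $\theta_jm^2+3m$ that does not depend on $X$.
\end{enumerate}
Moreover, every $X$ with $XX^\sharp$ nonsingular has a decomposition (\ref{decomposition}) with $V$ passive and $\wt\hat{X}\leq m^2+2m$.
\end{theorem}
\textbf{Proof:} Let $t=\|V_0\|$. The Bloch--Messiah reduction gives $V_0=U_1\Delta_t(b)U_2$, where $U_1,U_2$ are passive and $0\leq b_i\leq1$ for $i\leq m$. Divide $[-1,1]$ into $j$ equal intervals, and round each $b_i$, $i\leq m$, to a nearest nonnegative midpoint $a_i$. The resulting exponent vector $a$ is one of finitely many, takes at most $j$ values, and satisfies $|a_i-b_i|\leq1/j$. If these values have multiplicities $n_1,\ldots,n_j$, the number of expanding positions is
\begin{equation}\label{count}
\tfrac12\Big(4m^2-\sum_kn_k^2\Big)\leq2\theta_jm^2.
\end{equation}
Write $\Delta=\Delta_t(a)$, and factor $U_2=puw$ by Lemma \ref{pivoting}. Then
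\[ V_0=V\,\Delta uw,\qquad V\doteq U_1\,\Delta_t(b-a)\,(\Delta p\Delta^{-1}). \]
Conjugation by $\Delta$ enlarges no entry of $p$, so $\|V\|\leq Ct^{1/j}$. Also,
\begin{equation}\label{Yhat}
\hat{Y}=V^{-1}YV=\Delta u\,(wZZ^\sharp w^{-1})\,u^{-1}\Delta^{-1}.
\end{equation}

For (a), use part (i) of Lemma \ref{pivoting}. The matrix $wZZ^\sharp w^{-1}$ is diagonal, so $\hat{Y}$ is supported on the diagonal and the expanding positions. No expanding position lies in the lower-left block, because $a_1,\ldots,a_m\geq0$. Lemma \ref{factor} and (\ref{count}) give weight at most $m+\frac12(2m+2\theta_jm^2)$.

For (b) with $j=1$, keep (\ref{GP}). For $j=2$, we have $a_1=\cdots=a_m=\frac12$, and we use part (ii) of Lemma \ref{pivoting}. The conjugation by $\Delta u$ in (\ref{Yhat}) changes only the upper-right block. Lemma \ref{factor} gives weight at most $m+2m+m(m-1)/2$.

For (c), use part (i) again, and take $\hat{X}=\Delta uwZP$ and $W=W_0$. Let $\mathcal{N}_j$ be the set of all such products. There are finitely many choices of $a$ and $w$, one parameter in $t$, and $m$ parameters in $Z$. In (\ref{roots}), each nonzero $a_i\pm a_l$ accounts for two expanding positions, and each nonzero $a_i$ for one. Hence $\dim\mathcal{U}_a\leq\theta_jm^2+m/2$ by (\ref{count}), and $\dim\mathcal{N}_j\leq\theta_jm^2+3m$.

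For the last statement, recall that every $\sharp$-symmetric matrix is similar, by a passive matrix, to $\bigl(\begin{smallmatrix}A&B\\0&A^\top\end{smallmatrix}\bigr)$ with $A$ upper Hessenberg \cite{van84}. Lemma \ref{factor} gives weight at most $m+\big(\frac{m(m+1)}2+m-1\big)+\frac{m(m-1)}2<m^2+2m$.$\blacksquare$

\section{Lower Bounds and General Linear Quantum Stochastic Systems}
\label{Lower}

In this section, we show that the exponents of Theorem \ref{upper bound} are optimal, and then pass to arbitrary coupling matrices. Let
\[ \Lambda=\diag(1,2,\ldots,m,1,2,\ldots,m). \]
The lower bounds rest on the following lemma, which is proved in the Appendix.

\begin{lemma}\label{key lemma}
Let $j\geq1$, and let $\mathcal{S}$ be a semialgebraic set of $2m\times2m$ matrices with $\dim\mathcal{S}<\theta_{j+1}m^2-3m$. There is an $\eta\in(0,1)$ such that, for every $t\geq1$, some symplectic $g_t$ with $\|g_t\|\leq2t$ has the following property. If $\Lambda'$ is $\sharp$-symmetric, $\|\Lambda'-\Lambda\|\leq\eta$, $\mu\in\mathbb{R}$, $\nu>0$, and $V$ is symplectic, then
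\[ V^{-1}g_t\,(\mu I+\nu\Lambda')\,g_t^{-1}V\in\mathcal{S}\quad\Longrightarrow\quad\|V\|\geq\eta\,t^{1/j}. \]
\end{lemma}

\begin{theorem}\label{lower bound}
Let $n\geq m$ and $j\geq1$. Restrict the reduced coupling matrix in one of the following ways:
\begin{enumerate}
\item[(a)] its weight is at most $q$, where $q<\theta_{j+1}m^2-2m$;
\item[(b)] it has at most $k$ ports, where $k<\theta_{j+1}m^2/4$;
\item[(c)] it lies in a given semialgebraic set $\mathcal{N}$, where $\dim\mathcal{N}<\theta_{j+1}m^2-3m$.
\end{enumerate}
There is a $c>0$ such that, for every $T\geq2$, some $X=V_0ZP$ with $\|X\|\leq1$, $V_0$ symplectic, $\|V_0\|\leq T$, and $Z$ standard and positive diagonal, has the following property. Whenever $\|X'-X\|\leq cT^{-2}$, every realization of the transfer function of a system $(S,X',H)$ that obeys the restriction has gain at least $cT^{1/j}$.
\end{theorem}
\textbf{Proof:} Let $\mathcal{S}$ be the set of nonsingular matrices $\hat{X}\hat{X}^\sharp$ with $\hat{X}$ obeying the restriction. We first check that Lemma \ref{key lemma} applies. This is clear in case (c). If $x_l,y_l$ are the two columns of $\hat{X}$ that belong to cavity $l$, then
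\[ \hat{X}\hat{X}^\sharp\mathbb{J}=\sum_l(x_ly_l^\top-y_lx_l^\top). \]
After we delete the cavities without ports, there are finitely many patterns in cases (a) and (b), so $\mathcal{S}$ is semialgebraic. At least $m$ cavities remain, since the sum is nonsingular. In case (a), the substitution $(x_l,y_l)\to(\tau x_l,y_l/\tau)$ makes one entry for each cavity equal to $1$, so $\dim\mathcal{S}\leq q-m$. In case (b), a cavity with $k_l$ ports contributes a skew-symmetric matrix of rank at most two on $2k_l$ coordinates. Such matrices form a set of dimension $4k_l-3$, so $\dim\mathcal{S}\leq4k-3m$.

Now let $t=T/2$, $\nu=1/(mT^2)$, $V_0=g_t$, and $Z=(\nu\Lambda)^{1/2}$. Then $\|X\|\leq1$. Any $X'$ as in the statement can be written as
\[ X'=\nu^{1/2}g_t(\Lambda^{1/2}P+E),\qquad\|E\|\leq c\sqrt{m}. \]
Hence $X'X'^\sharp=g_t\,\nu\Lambda'\,g_t^{-1}$, where $\Lambda'=(\Lambda^{1/2}P+E)(\Lambda^{1/2}P+E)^\sharp$. For small $c$, we have $\|\Lambda'-\Lambda\|\leq\eta$, and in particular $\Lambda'$ is nonsingular. The result follows from (\ref{necessary}) and Lemma \ref{key lemma}.$\blacksquare$

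The hard systems are of the simplest type in \cite{gripet15}: their reduced system has just $m$ passive system ports. Taking $X'=X$, and comparing with Theorem \ref{upper bound}(a), we obtain (\ref{staircase}).

\begin{corollary}\label{staircase law}
Let $n\geq m$ and $T\geq2$. Consider all LQSSs whose coupling matrix has a decomposition (\ref{GP}) with real eigenvalues and $\|V_0\|\leq T$. Let $F_q(T)$ be the supremum, over these systems, of the infimum of the gains of their realizations of weight at most $q$. Then
\[ F_q(T)\asymp T^{1/j}\qquad\mbox{for}\quad\theta_jm^2+2m\leq q<\theta_{j+1}m^2-2m. \]
\end{corollary}

\begin{example}
For $m=100$, the first four steps are as follows.
\[ \begin{array}{c|cccc}
q&200\mbox{--}4799&5200\mbox{--}6466&6867\mbox{--}7299&7700\mbox{--}7799\\ \hline
\mbox{order of }F_q(T)&T&T^{1/2}&T^{1/3}&T^{1/4}
\end{array} \]
The decomposition (\ref{GP}) has $q=200$. The gain is unbounded for $q<9800$, and a passive $V$ suffices for $q\geq10200$.
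\end{example}

For a general $X$, the decomposition (\ref{GP}) need not exist. The next theorem, also proved in the Appendix, shows that it always exists nearby, with a controlled gain.

\begin{theorem}\label{regularization}
Let $n\geq m$, $\|X\|\leq1$, and $0<\varepsilon\leq1$. There is an $X'$ with $\|X'-X\|\leq\varepsilon$ that has a decomposition (\ref{GP}) with $\|V_0\|\leq C\varepsilon^{-1/2}$.
\end{theorem}

For a set $\mathcal{N}$ of $2m\times2n$ matrices, define the worst-case gain at accuracy $\varepsilon$ by
\[ K_{\mathcal{N}}(\varepsilon)=\sup_{\|X\|\leq1}\ \inf\big\{\|V\|:\ \|X-V\hat{X}W^\sharp\|\leq\varepsilon,\ \hat{X}\in\mathcal{N},\ V,W\ \mbox{symplectic}\big\}. \]
We write $K_q$ when $\mathcal{N}$ consists of all matrices of weight at most $q$.

\begin{theorem}\label{general case}
Let $n\geq m$ and $0<\varepsilon\leq1$. Then
\[ \begin{array}{ll}
K_q(\varepsilon)\asymp\varepsilon^{-1/2}&\quad\mbox{for }\ 4m\leq q<\frac12m^2-2m,\\[.3em]
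K_q(\varepsilon)\asymp\varepsilon^{-1/4}&\quad\mbox{for }\ \frac12m^2+4m\leq q<\frac23m^2-2m,\\[.3em]
K_q(\varepsilon)\geq c\,\varepsilon^{-1/(2j)}&\quad\mbox{for }\ q<\theta_{j+1}m^2-2m,\ j\geq1,\\[.3em]
K_q(\varepsilon)=1&\quad\mbox{for }\ q\geq m^2+2m.
\end{array} \]
Furthermore, for each $j\geq1$, every semialgebraic $\mathcal{N}$ of dimension less than $\theta_{j+1}m^2-3m$ has $K_{\mathcal{N}}(\varepsilon)\geq c\,\varepsilon^{-1/(2j)}$, while $\mathcal{N}_j$, of dimension at most $\theta_jm^2+3m$, has $K_{\mathcal{N}_j}(\varepsilon)\leq C\varepsilon^{-1/(2j)}$.
\end{theorem}
\textbf{Proof:} The upper bounds follow by applying Theorem \ref{upper bound} to the matrix $X'$ of Theorem \ref{regularization}. For the lower bounds, take $T=(c/\varepsilon)^{1/2}$ in Theorem \ref{lower bound}. If this $T$ is less than $2$, then $\varepsilon$ is bounded below, and $\|V\|\geq1$ suffices.$\blacksquare$

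We close with three remarks.
\begin{enumerate}
\item One may prefer to count ports. The decomposition (\ref{GP}) has at most $2m$ of them. By Theorem \ref{lower bound}(b), its worst-case gain $\varepsilon^{-1/2}$ has optimal order among all decompositions with fewer than $m^2/8$ ports, and bounded gain requires at least $m^2/4$ ports. The last figure is sharp up to $3m/2$, by the following result, proved in the Appendix.
\begin{theorem}\label{ports}
Let $n\geq m$. The matrices that have a decomposition (\ref{decomposition}) with $V$ passive and at most $m^2/4+3m/2$ ports are dense among all $2m\times2n$ matrices.
\end{theorem}

\item Unbounded gain is also forced when the error is measured on the transfer function. It occurs arbitrarily close to the system $(I,I,0)$, which consists of $m$ identical passive cavities. The proof is again in the Appendix.
\begin{theorem}\label{Hinfty}
Let $q<\theta_{j+1}m^2-2m$ and $\delta>0$. There is a $c_\delta>0$ such that, for every $0<\varepsilon\leq1$, some $m$-mode system $(I,X,0)$ with $\|X-I\|\leq\delta$ and stable transfer function $G$ has the following property. If $G'$ is a stable LQSS transfer function with $\|G'-G\|_\infty\leq\varepsilon$, then every realization of $G'$ of weight at most $q$ has gain at least $c_\delta\,\varepsilon^{-1/(4j)}$.
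\end{theorem}

\item Some questions remain open. We do not know whether Theorem \ref{upper bound}(b) extends to $j\geq3$, so in that range $K_q$ is only known to lie between the stated lower bound and $C\varepsilon^{-1/4}$. We have not determined the exact exponent between $m^2/8$ and $m^2/4$ ports, or in Theorem \ref{Hinfty}, and we have not estimated the constants. Finally, the lower bounds concern realizations of the form (\ref{realization}). They do not bound the hardware of schemes that add auxiliary fields, or that place further static networks along the fields between the cavities.
\end{enumerate}

\section*{Appendix}

We prove Lemma \ref{key lemma} and Theorems \ref{regularization}, \ref{ports} and \ref{Hinfty}, in this order. The first two proofs use the following observation. Suppose that $Y$ is $\sharp$-symmetric and $\pi_Y$ has simple roots $\lambda_1,\ldots,\lambda_m$. Each $(\lambda_iI-Y)\mathbb{J}$ is a singular skew-symmetric matrix of even size, so its kernel has dimension at least two. Hence $Y$ is semisimple, with two-dimensional eigenspaces. Its spectral projectors $\Pi_i$ are polynomials in $Y$, so $\Pi_i^\sharp=\Pi_i$. It follows that distinct eigenspaces are orthogonal for the bilinear form $x^\top\mathbb{J}y$, and that this form is nondegenerate on each of them.\\

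\noindent\textbf{Proof of Lemma \ref{key lemma}:} We may assume that $\mathcal{S}$ is nonempty. We construct a family of candidates for $g_t$, show that a single good transformation can serve only candidates that are close to each other, and compare dimensions.

\emph{The candidates.} Choose $a_1,\ldots,a_m$ independently and uniformly among the $j+1$ numbers $-1,-1+\frac2j,\ldots,1$. Each term of (\ref{roots}) vanishes with probability at most $1/(j+1)$. So we can fix a choice for which $\dim\mathfrak{u}_a\geq\theta_{j+1}m^2$. At every expanding position, $a_i-a_l\geq2/j$. Let
\[ \mathcal{B}=\{\xi\in\mathfrak{u}_a:\ \|\xi\|\leq\tfrac12\},\qquad\Delta_t=\Delta_t(a). \]
The candidates are the matrices $\Delta_te^\xi$ with $\xi\in\mathcal{B}$. They have norm at most $2t$.

\emph{The good transformations.} Let $\mathcal{G}$ be the set of symplectic $g$ such that
\[ g\,\diag(\lambda_1,\ldots,\lambda_m,\lambda_1,\ldots,\lambda_m)\,g^{-1}\in\mathcal{S} \]
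for some real $\lambda_1<\cdots<\lambda_m$. An element of $\mathcal{S}$ determines the $\lambda_i$, and it determines $g$ up to right multiplication by an element of $SL_2(\mathbb{R})^m$. Therefore $\mathcal{G}$ is semialgebraic, and
\begin{equation}\label{dimension}
\dim\mathcal{G}\leq\dim\mathcal{S}+3m<\dim\mathfrak{u}_a.
\end{equation}
For $t\geq1$ and $0<\rho\leq1$, say that $g\in\mathcal{G}$ \emph{serves} $\xi\in\mathcal{B}$ at $(t,\rho)$ if there are symplectic $V,h$ with
\[ g=V^{-1}\Delta_te^\xi h,\qquad\|V\|\leq\rho\,t^{1/j},\qquad\|h-I\|\leq\rho. \]

\emph{One $g$ serves only nearby candidates.} Suppose that $g$ also serves $\xi'$ at $(t,\rho)$, by means of $V',h'$. Then
\[ \Delta_t\,(e^\xi hh'^{-1}e^{-\xi'})\,\Delta_t^{-1}=VV'^{-1}, \]
and the right side has norm at most $\rho^2t^{2/j}$. So the entries of $e^\xi hh'^{-1}e^{-\xi'}$ at expanding positions have modulus at most $\rho^2$. Since $h'^{-1}-I=(h'-I)^\sharp$, we have $\|hh'^{-1}-I\|\leq3\rho$. Hence the entries of $e^\xi e^{-\xi'}-I$ have modulus at most $13\rho$ at expanding positions, and they vanish elsewhere. This gives $\|e^\xi-e^{\xi'}\|\leq C\rho$. The logarithm is a polynomial map on $\mathcal{U}_a$, so
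\begin{equation}\label{diameter}
\|\xi-\xi'\|\leq C_1\rho,
\end{equation}
with $C_1$ independent of $t$ and $\rho$.

\emph{Some candidate is not served.} Whenever $g$ serves some point at $(t,\rho)$, choose one such point $\phi(t,\rho,g)$. Since the exponents are rational, $\phi$ can be taken semialgebraic. Let $\mathcal{Z}_{t,\rho}\subset\mathcal{B}$ be the image of $\phi(t,\rho,\cdot)$. By (\ref{dimension}), it has empty interior in $\mathfrak{u}_a$.

The set $\{(t,\rho,\xi):\xi\in\mathcal{Z}_{t,\rho}\}$ is semialgebraic, so membership in it is determined by the signs of finitely many polynomials. Fix $(t,\rho)$, and discard those polynomials that vanish identically in $\xi$. A point of $\mathcal{Z}_{t,\rho}$ at which none of the others vanishes would be an interior point. So $\mathcal{Z}_{t,\rho}$ lies in the zero set of their product. This is a nonzero polynomial in $\xi$, of degree at most some $d$ that is independent of $t$ and $\rho$.

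There is an $\omega>0$ such that, for every nonzero polynomial of degree at most $d$, some point of $\mathcal{B}$ is at distance more than $\omega$ from its zero set. Otherwise, a sequence of such polynomials with normalized coefficients would converge to a nonzero polynomial vanishing on all of $\mathcal{B}$. Fix $\rho$ with $C_1\rho\leq\omega$. By (\ref{diameter}), every served point is within $\omega$ of $\mathcal{Z}_{t,\rho}$. Hence, for every $t\geq1$, some $\xi_t\in\mathcal{B}$ is not served at $(t,\rho)$. We define $g_t=\Delta_te^{\xi_t}$.

\emph{Conclusion.} If $\Lambda'$ is $\sharp$-symmetric and close to $\Lambda$, then $\pi_{\Lambda'}$ has simple real roots $\lambda_1<\cdots<\lambda_m$, and the spectral projectors of $\Lambda'$ are close to those of $\Lambda$. Apply the $i$-th projector to the two coordinate vectors of mode $i$, and rescale one image to obtain a symplectic pair. These pairs are the columns of a symplectic $h$ with $\Lambda'=h\,\diag(\lambda_1,\ldots,\lambda_m,\lambda_1,\ldots,\lambda_m)\,h^{-1}$, and $h\to I$ as $\Lambda'\to\Lambda$. Choose $0<\eta<\rho$ so that $\|\Lambda'-\Lambda\|\leq\eta$ ensures all this, with $\|h-I\|\leq\rho$. If $V^{-1}g_t(\mu I+\nu\Lambda')g_t^{-1}V\in\mathcal{S}$, then $V^{-1}g_th\in\mathcal{G}$. This element does not serve $\xi_t$, so $\|V\|>\rho\,t^{1/j}$.$\blacksquare$\\

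\noindent\textbf{Proof of Theorem \ref{regularization}:} We choose $X'$ far from all degenerate matrices, bound its spectral projectors, and build $V_0$ from them.

\emph{The choice of $X'$.} For a complex $2m\times2n$ matrix $A$, let $Q(A)$ be the product of $\pi_{AA^\sharp}(0)$ and the discriminant of $\pi_{AA^\sharp}$. This is a polynomial in $A$, and $Q(\Lambda^{1/2}P)\neq0$. Let $X'$ maximize $|Q|$ on the real ball $\|A-X\|\leq\varepsilon$. The polynomial $E\mapsto Q(X+\varepsilon E)/Q(X')$ has modulus at most $1$ on the real unit ball, and equals $1$ at $(X'-X)/\varepsilon$. All norms on a space of polynomials of bounded degree are equivalent, so its gradient is at most $C$ on the complex ball of radius $2$. Hence $Q(A)\neq0$ for all complex $A$ with $\|A-X'\|<c_1\varepsilon$, where $c_1$ depends only on $m,n$. On this complex ball, the roots $\lambda_1(A),\ldots,\lambda_m(A)$ of $\pi_{AA^\sharp}$ are distinct, nonzero, and holomorphic.

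\emph{The projectors.} Let $Y'=X'X'^\sharp$, and let $\Pi_i$ be its spectral projector for $\lambda_i=\lambda_i(X')$. Take any complex $2m\times2m$ matrix $F$ with $\|F\|\leq1$. As $\|X'\|\leq2$, the function
\[ f(z)=\lambda_i\big((I+zF)X'\big) \]
is holomorphic and nowhere zero for $|z|<c_1\varepsilon/2$. First-order perturbation theory for the double eigenvalue gives
\[ 2f'(0)=\tr\Pi_i(FY'+Y'F^\sharp)=2\lambda_i\,\tr(\Pi_iF), \]
where we used $\tr(\Pi_iF^\sharp)=\tr(F\Pi_i^\sharp)=\tr(\Pi_iF)$. Thus $(\log f)'(0)=\tr(\Pi_iF)$.

Suppose that $f$ is not constant. Then it takes each value $\zeta$ at most $2m$ times. Indeed, with $A=(I+zF)X'$, the function $\pi_{AA^\sharp}(\zeta)$ is a polynomial in $z$ of degree at most $2m$, which vanishes wherever $f=\zeta$. If it vanished identically, one of the holomorphic roots would be constantly equal to $\zeta$. That root is not $f$, and the roots are distinct, so $f$ would then omit $\zeta$.

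By Bloch's theorem \cite[Chapter XII]{con78}, the image of a holomorphic function $\psi$ on $|z|<r$ contains a disc of radius $c_0r|\psi'(0)|$, where $c_0>0$ is an absolute constant. We apply this to $\psi=\log f$. A disc of radius greater than $2\pi m$ contains $2m+1$ points that differ by multiples of $2\pi\imath$, and $f$ would take one value $2m+1$ times. Therefore $|\tr(\Pi_iF)|\leq C/\varepsilon$, which also holds when $f$ is constant. Since $F$ is arbitrary,
\begin{equation}\label{projector}
\|\Pi_i\|\leq C/\varepsilon.
\end{equation}

\emph{The matrix $V_0$.} Let the columns of the $2m\times2$ matrix $B_i$ be an orthonormal basis of the range of $\Pi_i$, real if $\lambda_i$ is real. Then $B_i^\sharp B_i=\gamma_iI_2$ with $\gamma_i\neq0$, and $B_i^\sharp B_l=0$ for $i\neq l$. So $\Pi_i=B_iB_i^\sharp/\gamma_i$, and $\|\Pi_i\|=1/|\gamma_i|$. In the real case, order the two columns so that $\gamma_i>0$. By (\ref{projector}), $v_i=\gamma_i^{-1/2}B_i$ satisfies
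\[ v_i^\sharp v_i=I_2,\qquad Y'v_i=\lambda_iv_i,\qquad\|v_i\|\leq C\varepsilon^{-1/2}. \]
For real $\lambda_i$, we use $v_i$ as the columns of one mode of $V_0$. For the non-real eigenvalues, fix once and for all a complex $4\times2$ matrix $v$ with $\Gamma v=\imath v$ and $v^\sharp v=I_2$. Then $vv^\sharp$ and its complex conjugate are the spectral projectors of $\Gamma$, and sum to $I_4$. For $\Im\lambda_i>0$, the real $2m\times4$ matrix $M_i=2\Re(v_iv^\sharp)$ therefore satisfies
\[ M_i^\sharp M_i=I_4,\qquad Y'M_i=M_i(\Re\lambda_i\,I_4+\Im\lambda_i\,\Gamma). \]
We use it as the columns of two modes of $V_0$. The resulting $V_0$ is symplectic, has norm at most $C\varepsilon^{-1/2}$, and satisfies $V_0^{-1}Y'V_0=ZZ^\sharp$ with $Z$ standard. Lemma \ref{factor}(i) completes the proof.$\blacksquare$\\

\noindent\textbf{Proof of Theorem \ref{ports}:} We adapt the staircase construction for operators on Hilbert space, see \cite{patpetwei20}. It is enough to approximate an $X$ for which $Y$ is nonsingular. Identify $\mathbb{R}^{2m}$ with $\mathbb{C}^m$, so that the passive matrices are the unitary ones. Choose an orthonormal complex basis $f_1,\ldots,f_m$ such that $Yf_l$ and $Y(\imath f_l)$ lie in the complex span of $f_1,\ldots,f_{\min(2l+1,m)}$. This can be done by induction on $l$, as each step has two new basis vectors at its disposal. Let $V$ be the corresponding passive matrix. When $\hat{Y}=V^{-1}YV$ is divided into $2\times2$ blocks by modes, its block $(i,l)$ vanishes for $i>2l+1$.

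For all small $\tau\neq0$, the leading principal block minors of $\hat{Y}+\tau I$ are nonzero. Block elimination then gives $\hat{Y}+\tau I=RR^\sharp$ with $R$ block lower triangular. Here we use that each pivot is a $\sharp$-symmetric $2\times2$ matrix, hence of the form $\gamma I_2=\diag(1,\gamma)\,\diag(1,\gamma)^\sharp$. Step $l$ of the elimination changes only blocks with both indices at most $2l+1$, so block $(i,l)$ of $R$ also vanishes for $i>2l+1$. The number of ports of $R$ is thus at most
\[ \sum_{l=1}^m\min(l+2,\,m-l+1)=\Big\lfloor\frac{(m+3)^2}4\Big\rfloor-3\leq\frac{m^2}4+\frac{3m}2. \]
Finally, let $X_\tau=(I+\tau Y^{-1})^{1/2}X$, with the square root given by its power series. Then $X_\tau\to X$ and $X_\tau X_\tau^\sharp=Y+\tau I$, so Lemma \ref{factor}(i) applies to $X_\tau$.$\blacksquare$\\

\noindent\textbf{Proof of Theorem \ref{Hinfty}:} We first show that the matrix (\ref{Markov}) is a Lipschitz function of $G$, among stable LQSS transfer functions in a small $H^\infty$ ball around that of $(I,I,0)$. The variable $z=(2s-1)/(2s+1)$ maps $\Re s>0$ onto the unit disc, and the centre of the ball becomes $zI_{2m}$.

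Let $G$ be a stable LQSS transfer function with $\|G-zI\|_\infty<1$. By the argument principle and a linear homotopy, $\det G$ has $2m$ zeros in the disc. Let $A$ be the state matrix of a minimal state-space model of $G$, and $A^\times$ that of the associated minimal model of $G^{-1}$. Then $\det G(s)$ is a constant multiple of $\det(sI-A^\times)/\det(sI-A)$. Since $G(s)^{-1}=G(-s)^\sharp$, all eigenvalues of $A^\times$ lie in $\Re s>0$. So $G$ has McMillan degree $2m$. Write $G=\sum_{k\geq0}G_kz^k$. The Hankel matrix $[G_{i+l-1}]_{i,l\geq1}$ has rank $2m$, and $G_1$ is invertible. Hence $G_{k+1}=G_kG_1^{-1}G_2$ for $k\geq1$, and
\[ G=G_0+zG_1(I-zG_1^{-1}G_2)^{-1}. \]
The matrix (\ref{Markov}) is the value of $(dG/dz)\,G^{-1}$ at $z=1$. It is therefore a smooth function of $(G_0,G_1,G_2)$ near $(0,I,0)$, and the Lipschitz property follows from Cauchy's estimates.

We may assume that $\delta$ is small, and, because every gain is at least $1$, that $\varepsilon$ is small in terms of $\delta$. Take $\mathcal{S}$ as in case (a) of Theorem \ref{lower bound}, and let
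\[ Y=g_t(I+\nu\Lambda)g_t^{-1},\qquad\nu=\frac{\delta}{4mt^2},\qquad X=Y^{1/2}. \]
Then $\|Y-I\|\leq\delta$, $\|X-I\|\leq\delta$, and $X^\sharp=X$. The transfer function $G(s)=(2sI-Y)(2sI+Y)^{-1}$ is stable, and both $G$ and $G'$ lie in the ball considered above. So the matrix $Y'$ associated with $G'$ is nonsingular, and $\|Y'-Y\|\leq C\varepsilon$. Writing $Y'=g_t(I+\nu\Lambda')g_t^{-1}$, we obtain $\|\Lambda'-\Lambda\|\leq Ct^4\varepsilon/\delta$. This is at most $\eta$ for $t=c(\delta/\varepsilon)^{1/4}$. The result follows from (\ref{necessary}) and Lemma \ref{key lemma} with $\mu=1$.$\blacksquare$

\end{document}
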